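# The Price of Softmax Policies in Offline Constrained Reinforcement Learning with Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the sample complexity of offline constrained reinforcement learning (RL) with linear MDPs can be reduced by algorithms that return a mixture of log-linear policies, as the algorithm of Hong and Tewari does. Let $d$ be the feature dimension, $H=1/(1-\gamma)$ the horizon and $C^*$ the single-policy concentrability. We prove that every such algorithm needs $\Omega(C^*dH^2/\epsilon^2)$ samples, even with one constraint and a constant Slater margin. Previously known lower bounds are linear in $H$. We give an upper bound that matches ours up to logarithms, and show that adding products of features to the logits reduces the horizon dependence to $H$. Log-linear policies can therefore approximate the optimal returns arbitrarily well, yet learning with them is suboptimal by a factor of the horizon. Up to a logarithm, the loss persists with two actions and fourteen states.

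## 1 Introduction

We study the number of logged transitions needed to solve a constrained MDP (CMDP) whose rewards and transitions are linear in $d$ known features. The data covers one optimal policy, and returns are normalized to $[0,1]$. Hong and Tewari [6] state a sample complexity of $\widetilde O((C^*)^2d^3H^2/(\phi^2\epsilon^2))$, where $\phi$ is the Slater margin. The known lower bounds come from tabular problems and are linear in $H$ [1, 9]. Gaps of this kind are usually closed by variance-aware estimation.

Here the obstacle is the form of the output. The algorithm of [6] draws one policy from a list of log-linear policies and follows it for the whole trajectory. So do the algorithms of [4, 12, 13], and the linear instance of PSPI [16]. This restriction looks harmless, because the class has a small covering number and contains near-optimal policies.

We show that it costs a factor of $H$. A log-linear policy can reproduce the mean feature of the covered policy, but it may fail to reproduce the second moment. In our instances, the covered policy forgets a certain sign after one step. Any softmax mixture that reliably competes with it must remember that sign for about $H$ steps. It then amplifies a transition bias so small that detecting it takes order $H^2$ samples.

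As a result, the optimal sample complexity for softmax mixtures is $\widetilde\Theta(C^*dH^2/\epsilon^2)$. With this form of output, the bound of [6] can be improved by a factor $C^*d^2/\phi^2$ and, up to logarithms, no further. If the constraints must hold exactly, the factor $\phi^{-2}$ is also necessary.

**Table 1: Bounds for offline (constrained) RL under partial coverage**

| Setting | Result | Output | Constraints | Samples |
|---|---|---|---|---|
| Tabular | Chen et al. [1] | Any | Yes | $\Omega(\min\{SA,S+I\}\,C^*H/\epsilon^2)$ |
| Linear MDP | Hong and Tewari [6] | Softmax mixture | Yes | $\widetilde O((C^*)^2d^3H^2/(\phi\epsilon)^2)$ |
| Linear MDP | Neu and Okolo [13] | Softmax mixture | No | $\widetilde O(C_\varphi^2d^2H^2/\epsilon^2)$ |
| Linear MDP | **Theorem 4** | Softmax mixture | Yes | $\Omega(C^*dH^2/\epsilon^2)$ |
| Linear MDP | **Theorem 6(a)** | Log-linear policy | Yes | $\widetilde O(C^*dH^2/\epsilon^2)$ |
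| Linear MDP | **Theorem 6(b)** | Log-quadratic policy | Yes | $\widetilde O(C^*d^2H/\epsilon^2)$ |

### 1.1 Related Work

Table 1 collects the closest bounds. There, $S$, $A$ and $I$ count states, actions and constraints, and $C_\varphi$ is one plus the feature coverage ratio of [13]. Our upper bounds are statistical, and we make no claim about their running time.

**Horizon Dependence.** Unconstrained tabular offline RL has sample complexity linear in $H$ [9]. Liu, Yang and Vaswani [11] study linear CMDPs with a generative model and expect their extra factor of $H$ to be removable. Xi and Xie [15] prove an $\Omega(H^2)$ offline lower bound for general Bellman-complete classes by hiding the conditional variance in a large state space. Theorem 6(b) shows that no such unrestricted bound holds for linear MDPs of fixed dimension.

**Restricted Policy Classes.** Moulin, Neu and Viano [12] use softmax mixtures to match an arbitrary expert from $\widetilde O(dH^2/\epsilon^2)$ expert samples. Theorem 4 with $C^*=1$ gives a lower bound of that order. Li, Zhang and Jiang [10] show that local actor updates can fail when actor and critic are incompatible. In our instances they share the same features, and the update rule is arbitrary. Restrictions on the output are also known to be costly in multiclass classification [2] and continuous-action imitation [14].

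**Techniques.** The lower bounds end with Assouad's method. The upper bounds combine Bellman-consistent pessimism [16], regularized maximum-entropy moment matching [3] and variance weighting [17]. The weighted squared residual and the total-variance step in Appendix C have close counterparts in the generative-model analysis of [15].

## 2 Preliminaries

**Notations.** For a signed measure $F$ and a function $x$, we write $F(x)=\sum_sF(s)x(s)$. The point mass at $s$ is $\delta_s$. The letter $c$ denotes positive absolute constants, which we do not optimize.

### 2.1 Linear CMDP

We use the model of [6]. The sets $\mathcal S$ and $\mathcal A$ are finite, $|\mathcal A|\ge2$, and the initial state is $s_0$. The transitions and rewards are
$$P(s'|s,a)=\langle\varphi(s,a),\psi(s')\rangle,\qquad r_i(s,a)=\langle\varphi(s,a),\theta_i\rangle\in[0,1],\quad i=0,\dots,I.$$
Only $\psi$ is unknown. We assume $\|\varphi\|_2\le1$, $\|\theta_i\|_2\le\sqrt d$ and $\||\psi|(\mathcal S)\|_2\le D_\psi\sqrt d$. Each action-value function then has the form $\langle\varphi,\zeta\rangle$ with $\|\zeta\|_2\le D_\zeta:=\sqrt d(1+D_\psi H)$. Our hard instances have $D_\psi=1$.

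Let $\mu^\pi$ be the normalized discounted occupancy measure of $\pi$. Write $J_r(\pi)=\mu^\pi(r)$ and $J_i=J_{r_i}$. An optimal policy $\pi^*$ maximizes $J_0$ subject to $J_i\ge\tau_i$ for $i\ge1$. The problem has Slater margin $\phi$ if some policy satisfies $J_i\ge\tau_i+\phi$ for all $i\ge1$.

An *$\epsilon$-solution* satisfies $J_0\ge J_0(\pi^*)-\epsilon$ and $J_i\ge\tau_i-\epsilon$ for all $i\ge1$. It is *exactly feasible* if $J_i\ge\tau_i$ for all $i\geq 1$.

### 2.2 Offline Learning and Softmax Mixtures

The learner receives $n$ independent triples $(s,a,s')$, with $(s,a)\sim\mu_B$ and $s'\sim P(\cdot|s,a)$. A policy $\pi$ is *$C^*$-covered* if $\mu^\pi\le C^*\mu_B$ everywhere.

A *log-linear policy* is $\pi_z(a|s)\propto\exp\langle z,\varphi(s,a)\rangle$. A *softmax mixture* draws $z$ once from an arbitrary distribution on $\mathbb R^d$ and then follows $\pi_z$. Its returns are $\mathbb E_zJ_i(\pi_z)$. A *softmax learner* is any algorithm, possibly randomized, that returns a softmax mixture. We do not limit its computation, the number of components or the size of $z$.

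## 3 Instance Design

Let $H\ge4$ and $p=1/H$, and fix $\kappa\in(0,1]$ and $\Delta\in(0,1/24]$. We first build one block. It depends on a sign $\omega\in\{\pm1\}$ that is hard to estimate. It also depends on a variant $v\in\{0,1,2\}$ and a sign $\sigma\in\{\pm1\}$, neither of which affects the data.

The block uses four coordinate vectors. For $x,y\in[-1,1]$, put
$$f(x)=\tfrac{1+x}2e_1+\tfrac{1-x}2e_2,\qquad g(y)=\tfrac{1+y}2e_3+\tfrac{1-y}2e_4 .$$
Each state has a *neutral* action $a=0$ and an *active* action $a=1$, with the following features.

| State | Feature |
|---|---|
| Loop state $\ell_i$, $i\in\{\pm1\}$ | $f(ia)$ |
| Probe state $t_{ik}$, $i,k\in\{\pm1\}$ | $\frac12f(\kappa ika)+\frac12g(ka)$ |
| Echo state $o_k$, $k\in\{-1,0,1\}$ | $g(ka)$ |

Two absorbing states, *good* and *bad*, each have a coordinate vector of their own as feature. The reward $r$ is $1$ at good, $0$ at bad and $1/2$ elsewhere. It is linear because all features lie in the simplex.

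Define four probability measures and a signed companion of each:
$$\begin{aligned}
L&=\tfrac12\textstyle\sum_i\delta_{\ell_i}, & L'&=\tfrac12\textstyle\sum_i i\,\delta_{\ell_i},\\
T&=\tfrac14\textstyle\sum_{i,k}\delta_{t_{ik}}, & T'&=\tfrac14\textstyle\sum_{i,k}i\,\delta_{t_{ik}},\\
O&=\tfrac14(\delta_{o_1}+\delta_{o_{-1}})+\tfrac12\delta_{o_0}, & O'&=\tfrac14(\delta_{o_1}+\delta_{o_{-1}})-\tfrac12\delta_{o_0},\\
K&=\tfrac12(\delta_{\rm good}+\delta_{\rm bad}), & K'&=\tfrac12(\delta_{\rm good}-\delta_{\rm bad}).
\end{aligned}$$
Set $\psi_1=F+F'$, $\psi_2=F-F'$, $\psi_3=G+G'$ and $\psi_4=G-G'$, where
$$\begin{aligned}
F&=(1-2p)L+\omega p\kappa\Delta L'+pT+pK, & F'&=(1-3p)L'+\mathbb 1_{v=1}\,p\left(T'+\tfrac12\gamma\sigma\omega\Delta K'\right),\\
G&=\tfrac12O+\tfrac12K, & G'&=\tfrac12\sigma K'+\tfrac12\mathbb 1_{v=2}\,O'.
\end{aligned}$$
Each of $L',T',O',K'$ has total mass zero and is bounded in absolute value by its unprimed companion. Comparing coefficients shows that $\psi_1,\dots,\psi_4$ are probability measures. Neutral actions involve only $F$ and $G$, so they reveal nothing about $(v,\sigma)$.

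### 3.1 Analysis

Fix a stationary policy. Let $x(s)$ and $y(s)$ be the means of $\varphi_1-\varphi_2$ and $\varphi_3-\varphi_4$ under its action distribution at $s$. Let $b_i$ be its probability of the neutral action at $\ell_i$, and put
$$b=\tfrac12(b_1+b_{-1}),\quad \alpha=\tfrac12(b_{-1}-b_1),\quad \bar y=T(y),\quad h=T'(y),\quad q=O(y).$$
Then $|\alpha|\le b$ and $|\bar y|,|h|,|q|\le1/4$.

Start the process from the feature $f(0)$. Let $N,X,M,Y$ be the expected discounted sums, without normalization, of $\varphi_1+\varphi_2$, $\varphi_1-\varphi_2$, $\varphi_3+\varphi_4$ and $\varphi_3-\varphi_4$. We write $X_v$ to indicate the variant. The three lemmas of this section are proved in Appendix A.

**Lemma 1.** *The quantities $N$ and $M$ depend only on $\gamma$, with $pN\in[2/5,1/2]$ and $M\ge1/5$. For some $\beta_v\in[1/20,1]$ that does not depend on $(\omega,\sigma)$,*
$$pX_v=\beta_v\,\frac{(1-2p)\alpha+p\kappa\,(h+\omega\Delta(1-b))}{p+b}.\tag{1}$$
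*Moreover, $J_r=\frac12+\frac{\sigma\gamma}4R_v$, where*
$$R_0=\gamma\left(pN\bar y+\tfrac12Mq\right),\qquad R_1=R_0+\gamma pX_1(h+\omega\Delta),\qquad R_2=\frac{R_0}{1-\gamma q/2}.\tag{2}$$

Equation (1) displays the amplification. When $b\le p$, a transition bias of size $p\kappa\Delta$ moves the normalized quantity $pX_v$ by order $\kappa\Delta$.

### 3.2 Bounding the Benefit of Mixing

For $\pi_z$, write $\xi=(z_1-z_2)/2$ and $\eta=(z_3-z_4)/2$. In Section 4 we add an offset $u$ to the log-odds of the active action at both loop states. The softmax probabilities then give
$$b_i=\frac1{1+e^{u+i\xi}},\qquad \bar y\pm h=\tfrac14\tanh\frac{\eta\pm\kappa\xi}4,\qquad q=\tfrac14\tanh\frac\eta2.\tag{3}$$

When $u$ is large, the learner can avoid the amplification only by taking $|\xi|$ large. It could then try to cancel the resulting bias by mixing positive and negative values of $\xi$. Variants 1 and 2 prevent this by creating a penalty that has the same sign in both directions. Define
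$$W=(R_1-R_0)+800(R_2-R_0),\qquad c_0=2^{-14}.$$
Call $(\xi,\eta)$ *moderate* if $\kappa|\xi|<4$ and $|\eta|<4$.

**Lemma 2.** *A policy of the form (3) satisfies the following.*

*(a) If $u\ge0$ and $(\xi,\eta)$ is not moderate, then $W\ge c_0\kappa$.*

*(b) In all cases, $W\ge-2\Delta$.*

*(c) If $b\le p$, then $W\ge c_0\kappa(h+\omega\Delta)^2-b/p$.*

Now take $m$ blocks on disjoint coordinates. They have signs $\omega_1,\dots,\omega_m$ and a common $(v,\sigma)$, and they share the states good and bad. Add an absorbing state $s_\star$ with a new coordinate $e_\star$ as feature and with $r=1/2$. For $\rho\in(0,1]$, give $s_0$ the feature
$$\frac\rho m\sum_jf_j(0)+(1-\rho)e_\star.$$

By linearity, the flows in each block are $\rho/m$ times those of Lemma 1. Hence $J_r-\frac12=\frac{\sigma\gamma\rho}{4m}\sum_jR_{v,j}$. The absolute coefficients of $R_0,R_1,R_2$ in $W$ sum to $1602$, and $\gamma\ge3/4$. For any mixture and any $\epsilon'>0$, it follows that
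$$|J_r-\tfrac12|\le\epsilon'\ \text{ in all three variants}\quad\Longrightarrow\quad\frac1m\sum_j\mathbb E_zW_j\le\frac{10^4\epsilon'}\rho.\tag{4}$$

### 3.3 Bounding the Information in the Data

Let $\pi^\circ$ play the neutral action in every block, so that $J_r(\pi^\circ)=1/2$. Take
$$\mu_B=\tfrac1{C^*}\mu^{\pi^\circ}+\left(1-\tfrac1{C^*}\right)\mu_\perp,$$
where $\mu_\perp$ is a fixed distribution on pairs whose transitions are the same in all instances. Then $\pi^\circ$ is $C^*$-covered, and the law of the data depends only on $\omega=(\omega_j)_{j\le m}$. For an estimate $\widehat\omega$, let $\mathrm{err}(\widehat\omega)$ be its fraction of incorrect signs.

**Lemma 3.** *If $n\le C^*mH^2/(800\rho\kappa^2\Delta^2)$, then every estimator has $\mathbb E\,\mathrm{err}(\widehat\omega)\ge0.45$ for some $\omega$.*

Suppose a learner succeeds with probability at least $19/20$ on every instance. For fixed $\omega$, its output has the same law under all six choices of $(v,\sigma)$. With probability at least $0.7$, the output therefore succeeds on all six simultaneously. If every such output can be decoded with $\mathrm{err}\le0.1$, then $\mathbb E\,\mathrm{err}\le0.4$, and Lemma 3 gives
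$$n>\frac{C^*mH^2}{800\rho\kappa^2\Delta^2}.\tag{5}$$

## 4 Hard Instances and Main Results

It remains to supply the offset $u$ and a decoder. Our first construction obtains the offset from the number of actions.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $d\ge18$, $H\ge4$, $C^*\ge1$ and $0<\epsilon\le c$, and let $|\mathcal A|\ge He^{1/\epsilon}$ be even. There is a finite family of linear CMDPs, each with one constraint, Slater margin $1/320$ and a $C^*$-covered optimal policy, such that any softmax learner that returns an $\epsilon$-solution with probability at least $19/20$ on every member needs*
$$n\ge c\,\frac{C^*dH^2}{\epsilon^2}.$$

*Proof.* Take $m=\lfloor(d-10)/8\rfloor$ and pad the features with zeros. Let $\mu_\perp$ be supported at the state bad. Set
$$\rho=1,\qquad \Delta=\frac1{24},\qquad \kappa=\frac{10(10^4+1)\epsilon}{c_0\Delta^2}.$$
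For small $c$, we have $8\epsilon\le\kappa\le1$. At each loop state, make one action neutral and all others active. At the other states, make half of the actions neutral and half active. Then (3) holds with $u=\log(|\mathcal A|-1)$.

Let $r_0=r$, $r_1=1-r$ and $\tau_1=1/2$. The constraint says $J_r\le1/2$, so $\pi^\circ$ is optimal. Consider the policy that is active only at the echo states $o_{-\sigma}$. It has $X_v=\bar y=0$ and $q=-\sigma/4$. By (2), it satisfies $J_r\le\frac12-\gamma^2M/36\le\frac12-\frac1{320}$, which gives the Slater margin.

If $z$ is moderate in block $j$, then in that block
$$b\le\frac{e^{4/\kappa}}{|\mathcal A|-1}\le2pe^{-1/(2\epsilon)}\le p\epsilon .$$
Lemma 2(c) applies in this case, and Lemma 2(a) applies otherwise. Since $|h_j+\omega_j\Delta|\le1$, every $z$ satisfies
$$W_j\ge c_0\kappa(h_j+\omega_j\Delta)^2-\epsilon.$$

Decode by $\widehat\omega_j=-\operatorname{sign}(\mathbb E_zh_j)$, breaking ties arbitrarily. If this sign is wrong, then $|\mathbb E_zh_j+\omega_j\Delta|\ge\Delta$. Jensen's inequality gives
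$$c_0\kappa\Delta^2\,\mathrm{err}(\widehat\omega)\le\frac1m\sum_j\mathbb E_zW_j+\epsilon.\tag{6}$$

Changing $\sigma$ changes the sign of $J_r-\frac12$. A mixture with $J_r\ge\frac12-\epsilon$ in all six instances therefore has $|J_r-\frac12|\le\epsilon$ in each. By (4) and (6), it is decoded with $\mathrm{err}\le0.1$. Now apply (5). ∎

**Remark.** The proof uses only the guarantee $J_0\ge J_0(\pi^\circ)-\epsilon$. The bound thus also applies without constraints to softmax learners that must compete with every covered policy, which is the form of guarantee in [13, 16]. With $C^*=1$, it applies to imitation learning. It also holds if the guarantee is only required in expectation over the data. Indeed, (4) then applies to the averaged mixture, and (6) gives $\mathbb E\,\mathrm{err}\le0.1$.

### 4.1 Result on Two Actions and Exact Feasibility

Repeated actions are not essential. We can let the learner choose $u$ and use a constraint to force it to be large.

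**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $d\ge18$, $I\ge5$, $H\ge4$, $C^*\ge2$, $\phi\in(0,1/2]$ and $0<\epsilon\le c/\log H$. Consider linear CMDPs with two actions and $I$ constraints in which an optimal policy and a policy with Slater margin $\phi$ are both $C^*$-covered. A softmax learner that returns an $\epsilon$-solution with probability at least $19/20$ on all of them needs*
$$n\ge c\,\frac{C^*\min\{d,\log I\}\,H^2}{\epsilon^2\log H}.$$
*If the solution must be exactly feasible, the bound holds with $\epsilon^2$ replaced by $\phi^2\epsilon^2$.*

Appendix B contains the proof. For $I=5$, the instances have fourteen states.

## 5 Matching Upper Bound and Extension to Quadratic Logits

In each hard family, the same policy $\pi^\circ$ is optimal for every member, so the difficulty comes entirely from the restricted output. We now show that Theorem 4 is tight, and that quadratic logits remove the extra factor of $H$ in every linear CMDP.

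In this section, let $\pi_z(a|s)\propto\exp\langle z,\mathbf k(s,a)\rangle$ with $\mathbf k(s,a)\in\mathbb R^D$. *Linear logits* use $\mathbf k=\varphi$, with $D=d$. *Quadratic logits* use $\mathbf k=(\varphi,\operatorname{vec}(\varphi\varphi^\top))$, with $D=d+d^2$. For a sufficiently large absolute constant $c_1$, put
$$D_\pi=nD_\zeta^2\log|\mathcal A|,\qquad \iota=\log\frac{2nHD_\zeta(1+\log|\mathcal A|)}\delta,\qquad t_n=\frac{c_1D\iota}n.$$

Let $\mathcal L$ be the set of linear functions of $\varphi$ with supremum norm at most $H^2$. Let $\mathcal Q$ be the set of functions $\langle\varphi,\zeta\rangle$ with $\|\zeta\|_2\le D_\zeta$ and values in $[0,H]$. Define
$$\mathcal W=\left\{\frac{f_1}{8(|f_2-f_3^2|+H|f_1|+1)}:f_1,f_2,f_3\in\mathcal L\right\},$$
$$U_{i,z,Q,w}(s,a,s')=w(s,a)\big(r_i(s,a)+\gamma Q(s',\pi_z)-Q(s,a)\big).$$
Here $Q(s,\pi)=\sum_a\pi(a|s)Q(s,a)$. We write $\mathbb E_n$ for the average over the data.

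> **Algorithm 1: Pessimistic Search over Softmax Policies**
>
> 1. For each $i$ and each $\|z\|_2\le D_\pi$, accept $Q\in\mathcal Q$ if $\mathbb E_n[U_{i,z,Q,w}-U_{i,z,Q,w}^2]\le t_n$ for all $w\in\mathcal W$.
> 2. Let $\underline J_i(z)$ be the infimum of $(1-\gamma)Q(s_0,\pi_z)$ over accepted $Q$, or $0$ if none is accepted.
> 3. Among the $z$ with $\underline J_i(z)\ge\tau_i-\epsilon$ for all $i\ge1$, choose one that maximizes $\underline J_0$ to within $\epsilon/2$. If there is none, choose $z=0$. Return $\pi_z$.

**Theorem 6.** *Let $\epsilon,\delta\in(0,1)$, and let $\pi^\circ$ be any feasible, $C^*$-covered policy in a linear CMDP. For a sufficiently large absolute constant $c$, suppose that either*

*(a) the logits are linear and $n\ge c\,C^*dH^2\iota/\epsilon^2$, or*

*(b) the logits are quadratic and $n\ge c\,C^*d^2H\iota/\epsilon^2$.*

*Then, with probability at least $1-\delta$, the output of Algorithm 1 satisfies $J_0\ge J_0(\pi^\circ)-\epsilon$ and $J_i\ge\tau_i-\epsilon$ for all $i\ge1$.*

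Appendix C contains the proof. The smallest action set allowed in Theorem 4 has $\log\log|\mathcal A|=O(\log(H/\epsilon))$, so part (a) matches that theorem up to logarithms. For fixed $d$, part (b) improves on every softmax learner by a factor of $H$, again up to logarithms.

For exact feasibility, suppose that a policy $\pi_\phi$ with margin $\phi$ is also $C^*$-covered. The mixture $(1-\epsilon/2)\pi^*+(\epsilon/2)\pi_\phi$ is $C^*$-covered, has margin $\phi\epsilon/2$ and loses at most $\epsilon/2$ in $J_0$. Apply Theorem 6(a) to this mixture, with thresholds $\tau_i+\phi\epsilon/2$ and tolerance $\phi\epsilon/2$. This gives an exactly feasible $\epsilon$-solution from $\widetilde O(C^*dH^2/(\phi\epsilon)^2)$ samples. It matches Theorem 5 up to logarithms when $\log I\ge d$.

## 6 Conclusion

We determined, up to logarithms, the sample complexity of offline linear CMDPs for learners that return softmax mixtures. No change of estimator or optimizer can remove the factor $H^2$ in [6] while keeping that form of output. Quadratic logits reduce it to $H$, at the cost of an extra factor of $d$ in our bound.

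The lower bounds do not cover policies that redraw their parameter at every step [5] or use nonlinear bonuses [7]. They also leave open the unconstrained problem in which the covered policy is globally optimal. It would be interesting to know whether redrawing the parameter at every step always gives linear dependence on $H$.

## A Details in Instance Design

### A.1 Proof of Lemma 1

Omit the self-loops at good and bad. The discounted measure of states entered at times $t\ge1$ is then
$$\gamma(NF+XF'+MG+YG').\tag{7}$$
On loop, probe and echo states, $\varphi_1+\varphi_2$ equals $1,\frac12,0$, and $\varphi_3+\varphi_4$ equals $0,\frac12,1$. The primed measures integrate both functions to zero. Therefore
$$N=1+\gamma(1-\tfrac32p)N,\qquad M=\tfrac\gamma2(pN+M).$$
Since $\gamma\ge3/4$, we get $pN=1/(1+\frac32\gamma)\in[2/5,1/2]$ and $M=\gamma pN/(2-\gamma)\ge1/5$.

Next, $L(x)=\alpha$, $L'(x)=1-b$ and $O'(y)=q$. The identity $x(t_{ik})=\kappa i\,y(t_{ik})$ gives $T(x)=\kappa h$ and $T'(x)=\kappa\bar y$. Integrating $x$ and $y$ against (7) yields
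$$\begin{aligned}
X&=\gamma N\big[(1-2p)\alpha+p\kappa(h+\omega\Delta(1-b))\big]+\gamma X\big[(1-3p)(1-b)+\mathbb 1_{v=1}p\kappa\bar y\big],\\
Y&=\gamma\big[pN\bar y+\tfrac12Mq+\mathbb 1_{v=1}pXh+\tfrac12\mathbb 1_{v=2}Yq\big].
\end{aligned}$$

We have
$$\max\{3p,b\}\le1-(1-p)(1-3p)(1-b)\le4p+b,\qquad |\gamma p\kappa\bar y|\le p/4.$$
When we solve for $X$, the denominator thus lies in $[(p+b)/2,\,5(p+b)]$. It does not depend on $(\omega,\sigma)$. Since $\gamma pN\in[0.3,0.5]$, this proves (1).

Entering good or bad at time $t$ contributes $\pm\gamma^t/2$ to $J_r-\frac12$. By (7),
$$J_r-\tfrac12=\tfrac{\sigma\gamma}4\left(Y+\mathbb 1_{v=1}\gamma\omega\Delta\,pX\right).$$
Substituting the equation for $Y$ proves (2). ∎

### A.2 Proof of Lemma 2

By (3), both $\bar y$ and $q$ have the sign of $\eta$, and both $h$ and $\alpha$ have the sign of $\xi$. In particular,
$$R_2-R_0=\frac{(\gamma q/2)R_0}{1-\gamma q/2}\ge\frac89\cdot\frac{\gamma^2Mq^2}4\ge\frac{q^2}{40}.$$
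Put $t=h+\omega\Delta$. Then $|t|\le7/24$, and
$$W\ge\gamma pX_1t+20q^2.\tag{8}$$
Equation (1) also gives $|pX_1|\le1$.

**(a)** If $|\eta|\ge4$, then $q^2\ge\tanh^2(2)/16\ge1/20$. Hence $W\ge1-7/24\ge c_0\kappa$.

Otherwise, $|\eta|<4$ and $\kappa|\xi|\ge4$. The interval with endpoints $(\eta\pm\kappa\xi)/4$ contains $[0,1]$ or $[-1,0]$, so $|h|\ge\tanh(1)/8>1/12$. Both $t$ and $h+\omega\Delta(1-b)$ therefore have the sign of $\xi$ and magnitude at least $1/24$. Since $u\ge0$ and $|\xi|\ge4$,
$$\frac{|\alpha|}b=\frac{\sinh|\xi|}{e^{-u}+\cosh\xi}\ge\tanh\frac{|\xi|}2\ge\frac12 .$$
The numerator in (1) thus has the sign of $\xi$ and magnitude at least $b/4+p\kappa/24\ge\kappa(p+b)/24$. By (8),
$$W\ge\tfrac34\cdot\tfrac1{20}\cdot\tfrac\kappa{24}\cdot\tfrac1{24}\ge c_0\kappa.$$

**(b)** Write $pX_1=\beta_1(S+S')$, where $S=((1-2p)\alpha+p\kappa h)/(p+b)$. Then $|S|\le1$, $Sh\ge0$ and $|S'|\le\Delta$. Hence
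$$(S+S')t=Sh+S\omega\Delta+S't\ge-2\Delta.$$
The claim follows from (8) and $0<\gamma\beta_1\le1$.

**(c)** The numerator in (1) differs from $p\kappa t$ by at most $2b$. Using $b\le p$ and $|t|\le1/2$, we obtain
$$\gamma pX_1t\ge\gamma\beta_1\frac{p\kappa t^2-b}{p+b}\ge\frac3{160}\kappa t^2-\frac bp.$$
Now apply (8). ∎

### A.3 Proof of Lemma 3

Under $\pi^\circ$, we have $X=Y=0$ in every block. Consider a triple $(s,a,s')$ drawn from $\mu^{\pi^\circ}$ and $P$. By (7) and the definition of $F$, flipping $\omega_j$ changes only two conditional laws:

- the law of the index $i$ of $s$, given that $s$ is a loop state of block $j$;
- the law of the index $i$ of $s'$, given $(s,a)$ and given that $s'$ is a loop state of block $j$.

Each of $s$ and $s'$ is a loop state of block $j$ with probability at most $(\rho/m)pN\le\rho/(2m)$. Both conditional laws equal $(1+i\omega_j\lambda)/2$, where $\lambda=p\kappa\Delta/(1-2p)\le2p\kappa\Delta$. The Kullback–Leibler divergence between the two versions of this law is $\lambda\log\frac{1+\lambda}{1-\lambda}\le4\lambda^2$.

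By the chain rule, the divergence for one such triple is at most $16\rho p^2\kappa^2\Delta^2/m$. By convexity, mixing with $\mu_\perp$ divides this bound by $C^*$. The divergence between the two datasets is therefore at most
$$\frac{16n\rho p^2\kappa^2\Delta^2}{C^*m}\le\frac1{50}.$$
Pinsker's inequality bounds their total variation distance by $0.1$. Under a uniform prior on $\omega$, each sign is then estimated incorrectly with probability at least $(1-0.1)/2=0.45$. Averaging over $j$ proves the lemma. ∎

## B Details in the Two-Action Setting

We prove Theorem 5. Put $\epsilon'=3\epsilon$ for the first claim and $\epsilon'=2\phi\epsilon$ for exact feasibility. Choose
$$m=\min\left\{\left\lfloor\tfrac{d-10}8\right\rfloor,\lfloor\log_2(I-3)\rfloor\right\},\quad \kappa=1,\quad B=4+\log H,\quad \rho=\frac1{1280B},\quad \Delta=\frac{4800\epsilon'}\rho.$$
Since $\epsilon\le c/\log H$, taking $c$ small makes $\epsilon'/\rho$ smaller than any required absolute constant. In particular, $\Delta\le1/24$ and $\epsilon'\le\rho/2$.

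**Constraints.** Add a coordinate $e_u$ with $\psi_u=0$. Add $ae_u$ to the feature at each loop state, and add $(a/B)e_u$ to the feature at $s_\star$. The transitions are unchanged, and (3) holds with $u=z_u$. Let $\pi^\circ$ be active at $s_\star$. Impose the following constraints.

1. The rewards $r$ and $1-r$ have threshold $1/2$.
2. The reward $\varphi_u/2$ has threshold $\tau_u=\gamma(1-\rho)/(2B)$.
3. For each $\chi\in\{\pm1\}^m$, the reward $\frac12+\frac12\sum_j\chi_j(\varphi_{j,1}-\varphi_{j,2})$ has threshold $1/2$.

There are $2^m+3\le I$ constraints, and we repeat one if necessary. The policy $\pi^\circ$ meets them all with equality.

**Objective and Slater policy.** Let action $0$ at $s_0$ keep its feature, and let $\pi^\circ$ play it. Make action $1$ an *exit*, whose feature is a new coordinate $e_\dagger$. It leads to an absorbing state with that same feature. At $e_\dagger$, set $r_0=0$ and $r_i=\tau_i+\phi$ for $i\ge1$. Set $r_0=1$ elsewhere.

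Now $\pi^\circ$ is optimal, with $J_0=1$, and the exit policy has margin $\phi$. Let $\mu_\perp$ be the occupancy measure of the exit policy. Both policies are $C^*$-covered because $C^*\ge2$.

We have used $4m+5\le d/2$ coordinates. The features have norm at most $\sqrt2$, and all reward coefficients lie in $[0,1]$. Divide $\varphi$ by $\sqrt2$, multiply $\psi$ and the $\theta_i$ by $\sqrt2$, and pad with zeros. This gives the norm bounds of Section 2 without changing the policy class. We continue to work in the unscaled coordinates.

**Removing the exit.** Consider a mixture that succeeds for all six choices of $(v,\sigma)$. Its exit probability is $\lambda=1-J_0\le\epsilon\le1/2$. Let $J_i'$ denote its returns conditional on not exiting. Then
$$J_i-\tau_i=\lambda\phi+(1-\lambda)(J_i'-\tau_i),$$
so $J_i'\ge\tau_i-\epsilon'$ under either notion of success. From now on, $\mathbb E_z$ and $\mathbb P_z$ refer to the law of $z$ conditional on not exiting. This law is determined by the output alone, and Section 3 applies to it.

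**Forcing long memory.** The loop states have total occupancy at most $\rho/2$, and $s_\star$ has occupancy $\gamma(1-\rho)$. Constraint 2 therefore gives
$$\tau_u\,\mathbb E_z\frac1{1+e^{u/B}}\le\frac\rho4+\epsilon'\le\frac{3\rho}4.$$
Since $\tau_u\ge3/(16B)$ and $1/(1+e)\ge1/4$, we obtain $\mathbb P_z(u<B)\le16B\rho=1/80$.

Constraint 1, implication (4) and Lemma 2(a, b) give
$$\frac1m\sum_j\mathbb P_z\big(u\ge0\text{ and }(\xi_j,\eta_j)\text{ is not moderate}\big)\le\frac{10^4\epsilon'/\rho+2\Delta}{c_0}\le\frac1{80}.$$
Write $b^{(j)}$ for the value of $b$ in block $j$. If $u\ge B$ and $(\xi_j,\eta_j)$ is moderate, then $b^{(j)}\le e^{4-B}=p$. The average of $\mathbb P_z(b^{(j)}>p)$ over $j$ is thus at most $1/40$.

Call block $j$ *slow* if $\mathbb P_z(b^{(j)}\le p)\ge1/2$. By Markov's inequality, at most a fraction $1/20$ of the blocks are not slow.

**Decoding.** For $\omega'\in\{\pm1\}$, let $\bar X_j(\omega')$ be $\mathbb E_z[pX_0]$ in block $j$, computed from (1) with the sign $\omega'$. Both numbers can be computed from the output. In a slow block,
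$$\bar X_j(1)-\bar X_j(-1)=\mathbb E_z\frac{2\beta_0p\Delta(1-b^{(j)})}{p+b^{(j)}}\ge\frac\Delta{60}.$$
Indeed, the integrand is always nonnegative, and it is at least $3\Delta/80$ when $b^{(j)}\le p$.

Let $\widehat\omega_j$ minimize $|\bar X_j(\cdot)|$. If this sign is wrong in a slow block, then $|\bar X_j(\omega_j)|\ge\Delta/120$. On the other hand, constraint 3 in variant $0$ gives
$$\frac1m\sum_j|\bar X_j(\omega_j)|\le\frac{2\epsilon'}\rho.$$
Hence
$$\mathrm{err}(\widehat\omega)\le\frac1{20}+\frac{240\epsilon'}{\rho\Delta}=\frac1{10}.$$
By (5), $n\ge c\,C^*mH^2\rho/(\epsilon')^2$. Substituting $m$, $\rho$ and $\epsilon'$ proves both claims. ∎

## C Details in the Upper Bounds

### C.1 Concentration

**Lemma 7.** *With probability at least $1-\delta$, every $U=U_{i,z,Q,w}$ used in Algorithm 1 satisfies*
$$\mathbb EU-3\mathbb EU^2-t_n\le\mathbb E_n[U-U^2]\le\mathbb EU+t_n.$$

*Proof.* We have $|w|\le1/(8H)$, so $|U|\le1/8$. For $|t|\le1/8$,
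$$e^{t-t^2}\le1+t,\qquad e^{-t+t^2}\le1-t+3t^2.$$
For a fixed $U$, independence therefore shows that both
$$\exp\big(n\mathbb E_n[U-U^2]-n\mathbb EU\big)\quad\text{and}\quad\exp\big(-n\mathbb E_n[U-U^2]+n\mathbb EU-3n\mathbb EU^2\big)$$
have expectation at most one. By Markov's inequality, each inequality of the lemma, with $t/n$ in place of $t_n$, fails with probability at most $e^{-t}$.

The function $U$ is determined by $z$ and five members of $\mathcal L$, namely $r_i,Q,f_1,f_2,f_3$. It is Lipschitz in these arguments with a constant polynomial in $H$, where $\mathcal L$ carries the supremum norm. This holds because the denominator of $w$ is at least $8$ and $\|\pi_z(\cdot|s)-\pi_{z'}(\cdot|s)\|_1\le4\|z-z'\|_2$.

A subset of a radius-$R$ ball in a $k$-dimensional normed space has an $\varepsilon$-net of size at most $(1+2R/\varepsilon)^k$ (see, e.g., [8]). The class of all $U$ thus has a $1/n$-net in supremum norm whose size has logarithm $O(D\iota)$, for any $I$. A union bound over this net proves the lemma, since passing to the net changes each expression by $O(1/n)$. ∎

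### C.2 Moment Matching

Write $\mu=\mu^{\pi^\circ}$, and let $\nu$ be its state marginal.

**Lemma 8.** *There is a $z^\circ$ with $\|z^\circ\|_2\le D_\pi$ and*
$$\left\|\mathbb E_{s\sim\nu,\,a\sim\pi_{z^\circ}}\mathbf k(s,a)-\mathbb E_\mu\mathbf k\right\|_2\le\frac1{nD_\zeta^2}.$$

*Proof.* Let $z^\circ$ minimize the convex, coercive function
$$\mathbb E_\mu[-\log\pi_z(a|s)]+\frac{\|z\|_2}{nD_\zeta^2}.$$
The first term is nonnegative and equals $\log|\mathcal A|$ at zero, so $\|z^\circ\|_2\le D_\pi$. The gradient of the first term is the difference of expectations in the lemma. The optimality condition bounds its norm by $1/(nD_\zeta^2)$. ∎

### C.3 Proof of Theorem 6

Work on the event of Lemma 7. The true action-value function of $\pi_z$ for $r_i$ lies in $\mathcal Q$ and has $\mathbb EU=0$ for every $w$. It is therefore accepted, so $\underline J_i(z)\le J_i(\pi_z)$ for all $i$ and $z$. By step 3 of the algorithm, it suffices to show that
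$$\underline J_i(z^\circ)\ge J_i(\pi^\circ)-\epsilon/2\qquad\text{for }i=0,\dots,I.\tag{9}$$

Fix $i$ and a function $Q$ accepted for $(i,z^\circ)$. Put
$$V=Q(\cdot,\pi_{z^\circ}),\qquad e=r_i+\gamma PV-Q,\qquad \bar e=\mathbb E_\mu|e|.$$
The flow equation $\nu=(1-\gamma)\delta_{s_0}+\gamma P^\top\mu$ and Lemma 8 give
$$(1-\gamma)V(s_0)=J_i(\pi^\circ)-\mathbb E_\mu e+(\mathbb E_\nu V-\mathbb E_\mu Q)\ge J_i(\pi^\circ)-\bar e-\frac1n.$$
Since $n\ge4/\epsilon$, inequality (9) will follow from $\bar e\le\epsilon/4$.

Define
$$\Sigma=\gamma^2\big(P(V^2)-(PV)^2\big)+H|e|+1.$$
In a linear MDP, the functions $e$, $\gamma^2P(V^2)$ and $\gamma PV$ belong to $\mathcal L$. Hence $w=e/(8\Sigma)$ belongs to $\mathcal W$. For this weight, using $|e|\le H$,
$$\mathbb E[U|s,a]=\frac{e^2}{8\Sigma},\qquad \mathbb E[U^2|s,a]\le\frac{e^2}{64\Sigma}.$$
Acceptance and Lemma 7 give $\mathbb EU-3\mathbb EU^2\le2t_n$, so $\mathbb E_{\mu_B}[e^2/\Sigma]\le26t_n$. Coverage and the Cauchy–Schwarz inequality then yield
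$$\bar e^{\,2}\le26\,C^*t_n\,\mathbb E_\mu\Sigma.\tag{10}$$

**Linear logits.** We have $\Sigma\le3H^2$ and $t_n=c_1d\iota/n$. The sample size in (a) and inequality (10) give $\bar e\le\epsilon/4$.

**Quadratic logits.** Write $Q=\langle\varphi,\zeta\rangle$. Then $Q^2$ is linear in $\mathbf k$, with a coefficient vector of norm $\|\zeta\|_2^2\le D_\zeta^2$. The flow equation, Jensen's inequality and Lemma 8 give
$$\gamma^2\mathbb E_\mu P(V^2)\le\mathbb E_\nu V^2\le\mathbb E_{s\sim\nu,\,a\sim\pi_{z^\circ}}Q(s,a)^2\le\mathbb E_\mu Q^2+1.$$
This is the only step that uses the quadratic logits. We also have
$$Q^2-(\gamma PV)^2=(r_i-e)(Q+\gamma PV)\le2H(1+|e|).$$
Together, these inequalities give $\mathbb E_\mu\Sigma\le4H+3H\bar e$. By (10),
$$\bar e^{\,2}\le26\,C^*Ht_n(4+3\bar e).$$
Since $t_n\le2c_1d^2\iota/n$, the sample size in (b) gives $\bar e\le\epsilon/4$. ∎
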